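\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bpm}{\textsc{bpm}\xspace}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\w}{\mathbf w}
\newcommand{\wh}{\widehat{\mathbf w}}
\newcommand{\ws}{\mathbf w^\star}
\newcommand{\dd}{\mathbf d}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\simplex}{\Delta^{L-1}}

\title{The Price of Stable Coefficients:\\ Tight Worst-Case Rates for Bayesian Pairwise Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
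\maketitle

\begin{abstract}
How many pairwise choices does it take to obtain merge coefficients that are both accurate and stable?
Bayesian Pairwise Merging (\bpm) combines $L$ experts using a posterior mean under a symmetric Dirichlet prior, and one of its reported advantages is that this mean varies little between feedback samples.
We determine how far that advantage can be improved.
We assume $n$ independent comparisons from a correctly specified Bradley--Terry model at a fixed temperature.
Error is the mean squared error of the predicted preference margin, in the worst case over users and comparison pools.
Suppose that fits to two independent samples must lie within expected $\ell_1$ distance $\rho$, where $\rho$ is below a small constant, and put $m=\rho\sqrt n$.
When the temperature is known, the smallest error of any rule has order $\min\{1,\log(1+L/m)/m\}$, and a randomly weighted convex program attains it.
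The error of \bpm with its best Dirichlet concentration has order $\min\{1,L/m^2\}$.
The lower bound for \bpm persists under its temperature prior and under any hyperprior on the concentration.
For fixed small error and variation, \bpm therefore needs $\Omega(L)$ comparisons, while the optimal number is $\Theta(\log^2L)$.
This optimum is reached by the posterior mean under a multinomial prior that has exactly the mean and covariance of a symmetric Dirichlet prior.
\end{abstract}

\section{Introduction}\label{sec:intro}

A library of reward-specialized experts can serve many users if each user supplies coefficients for merging it~\citep{rame}.
\citet{shen} obtain these coefficients from pairwise choices.
Their method, \bpm, places a symmetric Dirichlet prior on the user's reward weights and merges with the posterior mean.
They evaluate it on two axes: the quality of the merged model, and the $\ell_1$ distance between coefficients fitted to different feedback subsets.

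Their experiments do not produce a winner on both axes.
Maximum likelihood often gives better outputs with less stable coefficients, and ridge merging can be more stable with worse outputs.
Their concentration theorem fixes the library and lets the feedback grow without bound, so it does not describe this trade-off.
We ask \emph{how much accuracy is compatible with a given coefficient stability, and whether a Dirichlet posterior mean attains it}.

We answer both questions up to constant factors in the preference model of \bpm.
Comparisons are independent, the temperature is fixed, and performance is measured in the worst case over personas and comparison pools.
The allowed variation $\rho$ is below a small constant.
The answers depend on $\rho$ and the number of comparisons $n$ only through $m=\rho\sqrt n$ (Table~\ref{tab:main}).

We make three contributions in this setting.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
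\item \textbf{The best trade-off has a single formula.}
The optimal squared error has order $\min\{1,\log(1+L/m)/m\}$ for all $n$ and all library sizes $L\ge2$.
The lower bound covers rules that know the pool and the temperature.
The matching rule uses the temperature but not the pool (Theorem~\ref{thm:opt}).

\item \textbf{A symmetric Dirichlet prior can require exponentially more feedback.}
However its concentration is tuned to the pool, a stable \bpm has error at least of order $\min\{1,L/m^2\}$.
This is tight when the temperature is known.
The hard pools consist of pairs of nearly duplicate rewards (Theorem~\ref{thm:dir}).

\item \textbf{Changing the prior removes the exponential gap.}
With known temperature, the posterior mean under a multinomial prior has error $O(\log L/m)$.
This prior shares its first two moments with a Dirichlet prior, so the variance-matching rule of \bpm cannot tell them apart (Theorem~\ref{thm:mult}).
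\end{enumerate}

\begin{table}[t]
\centering\small
\caption{\textbf{Worst-case rates at variation $\rho$.} The temperature is known and fixed, $\rho$ is below a small constant, and $m=\rho\sqrt n$. The last column fixes $\rho$ and a small target error.}
\label{tab:main}
\smallskip
\begin{tabular}{lcc}
\toprule
Coefficient rule & Squared error & Comparisons needed\\
\midrule
Best possible rule & $\Theta(\min\{1,\log(1+L/m)/m\})$ & $\Theta(\log^2L)$\\
\bpm with the best concentration & $\Theta(\min\{1,L/m^2\})$ & $\Theta(L)$\\
Posterior mean, multinomial prior & $O(\min\{1,\log L/m\})$ & $\Theta(\log^2L)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Estimating weights on a simplex.}
Without a stability requirement, our problem is a logistic version of convex aggregation.
For regression, \citet{tsybakov} found the optimal rate, which is $L/n$ for $L\le\sqrt n$ and $\sqrt{\log(1+L/\sqrt n)/n}$ otherwise.
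Empirical risk minimization attains it~\citep{lecue}.
\citet{yang} show that a posterior under a symmetric Dirichlet prior with small concentration contracts at the same rate.
The gap we find thus comes from requiring stability as well.
\citet{koltchinskii} bounds the divergence between empirical and population entropy-penalized weights, which is the closest precedent for our upper bounds.
\citet{huggins} stabilize posterior model probabilities by bagging.

\paragraph{Replicable learning.}
Coefficients define a distribution over experts.
Their $\ell_1$ stability is then the total-variation indistinguishability of \citet{kalavasis}, a close relative of replicability~\citep{impagliazzo}.
A squared logarithm is known to appear when one of $L$ hypotheses must be selected replicably~\citep{bun}.
\citet{hopkins} prove an $\widetilde\Omega(\log^2L/(\alpha^2\rho^2))$ bound for excess classification error $\alpha$, and \citet{zhang} determines the realizable rate.
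\citet{feldman} prove an $\Omega(k\log^2(L/k)/(\alpha^2\rho\log(1/\rho)))$ bound for selecting $k$ coordinates with accuracy $\alpha$.
Our target is an arbitrary mixture, and our loss is a squared distance.
We obtain the joint dependence on $n$, $L$ and $\rho$ with no logarithmic gap.
To our knowledge, neither this rate nor the corresponding rate for Dirichlet posterior means was known.

\section{Stable Pairwise Merging}\label{sec:method}

\subsection{Problem Formulation}

\paragraph{Pools and personas.}
A comparison is summarized by a contrast $\dd\in[-1,1]^L$, the normalized difference between the reward vectors of two outputs.
A \emph{pool} is a distribution $P$ of contrasts.
A \emph{persona} is a vector $\ws$ in the probability simplex $\simplex$.

\begin{assumption}[Feedback model]\label{ass:bt}
The data $\D=\{(\dd_i,z_i)\}_{i=1}^n$ are independent, with $\dd_i\sim P$, $z_i\in\{\pm1\}$, and
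$\Pr(z_i=+1\mid\dd_i)=\sigma(\dd_i^\top\ws/\tau)$.
Here $\sigma$ is the logistic function and $\tau>0$ is fixed.
\end{assumption}

We write $\ell_i(\w)=-\log\sigma(z_i\dd_i^\top\w/\tau)$, $\ell=\sum_i\ell_i$, and $N=n/(4\tau^2)$.
Unless stated otherwise, $\tau$ is known, and $c,C$ denote positive constants that depend only on $\tau$.

\paragraph{Variation and error.}
A \emph{rule} maps $\D$ to coefficients $\wh\in\simplex$.
Let $\D'$ be an independent sample from the same persona, and let $\|\mathbf h\|_P^2=\E_{\dd\sim P}(\dd^\top\mathbf h)^2$.
The variation and error of the rule on $P$ are
\begin{equation}\label{eq:VR}
V=\sup_{\ws\in\simplex}\E\|\wh(\D)-\wh(\D')\|_1,
\qquad
R=\sup_{\ws\in\simplex}\E\|\wh(\D)-\ws\|_P^2 .
\end{equation}
The expectation in $V$ is the independent-sample version of the statistic reported by \citet{shen}.
The error $R$ is at most $4$, and it equals the excess log-loss up to constant factors.
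Averaging a randomized rule over its seed increases neither quantity, by convexity, whether or not the two runs share the seed.
Lower bounds therefore need only consider deterministic rules.

\paragraph{Error as lost reward.}
Our lower bounds use pools on $\{\pm1\}^L$, and each such pool comes from an expert library.
Take inputs $\mathbf x\sim P$, models $y=\boldsymbol\theta^\top\mathbf x$, and rewards $r_t(\mathbf x,y)=-(y-x_t)^2$.
An optimal expert for reward $t$ is the basis vector $\ee_t$.
Comparing the outputs $+1$ and $-1$ gives the normalized contrast $\mathbf x$.
All rewards have the same mean and variance on these outputs, so standardizing them does not change that contrast.
Merging with coefficients $\wh$ loses exactly $\|\wh-\ws\|_P^2$ in expected $\ws$-weighted reward.
The preference--merge correspondence assumed by \citet{shen} thus holds for every persona, and our lower bounds apply to the reward of the merged model.

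\subsection{Three Coefficient Rules}

\paragraph{Dirichlet posterior mean.}
\bpm returns $\E[\w\mid\D]$ under $\w\sim\operatorname{Dir}(s\one)$ and an independent prior $\Pi$ on the temperature.
\citet{shen} take $\Pi$ to be log-normal and choose $s$ from unlabeled contrasts.
A point mass $\Pi=\delta_\tau$ gives \bpm the true temperature.

\paragraph{Multinomial posterior mean.}
Draw $t_1,\dots,t_K$ independently and uniformly from $\{1,\dots,L\}$, and set $\w=K^{-1}\sum_j\ee_{t_j}$.
The \emph{multinomial rule} returns the posterior mean under this prior.
The prior has mean $\one/L$ and covariance $K^{-1}(\mathbf I/L-\one\one^\top/L^2)$.
For $K\ge2$, these are the moments of $\operatorname{Dir}(s\one)$ with $s=(K-1)/L$.

\paragraph{Capped-entropy rule.}
Given a target variation $\rho$, put $s=12e^{1/\tau}/\rho^2$ and $a=\sqrt{s/N}$.
For $\mathbf u\in[0,1]^n$, define
\begin{equation}\label{eq:rule}
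\w(\mathbf u)=\operatorname*{arg\,min}_{\w\in\simplex}\;
\sum_{i=1}^nu_i^2\ell_i(\w)+Na\sum_{t=1}^L\bigl[w_t\log w_t-(w_t+a)\log(w_t+a)\bigr].
\end{equation}
The rule returns the average of $\w(\mathbf u)$ over uniform $\mathbf u$.
A single random draw satisfies the same bounds, so one convex program is enough.
The random weights are a form of the weighted likelihood bootstrap~\citep{newton}, and the penalty is a negative Bose--Einstein entropy.
Its curvature in coordinate $t$ is $s/(w_t(w_t+a))$.
It acts like a Dirichlet prior on weights above $a$ and like an entropy penalty on weights below $a$.

\section{Results}\label{sec:results}

All results use Assumption~\ref{ass:bt} and hold for every $n\ge1$ and $L\ge2$. Write
\[
m=\rho\sqrt n,\qquad \psi(x)=\frac1x\log\Bigl(1+\frac Lx\Bigr).
\]
The pools in the lower bounds may depend on $n$, $L$, $\rho$ and $\tau$.

\subsection{The Optimal Trade-off}

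\begin{theorem}[Optimal error at a given variation]\label{thm:opt}
Let $0<\rho\le1/6$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item There is a pool on $\{\pm1\}^L$ on which every rule with $V\le\rho$ has $R\ge c\min\{1,\psi(m)\}$.
\item On every pool, the capped-entropy rule has $V\le\rho$ and $R\le C\min\{1,\psi(m)\}$.
\end{enumerate}
\end{theorem}

For a small target error $\varepsilon$, the optimal number of comparisons therefore has order
\[
\frac{\log^2(\varepsilon L)}{\varepsilon^2\rho^2}\quad\text{if }\varepsilon L\ge2,
\qquad\qquad
\frac{L}{\varepsilon\rho^2}\quad\text{if }\varepsilon L<2.
\]
The lower bound studies the coordinatewise median of three independent fits.
Stability limits how quickly its expectation can change with the persona, while accuracy forces it to change in many directions at once (Appendix~\ref{app:lower}).
The upper bound controls the variance of $\sqrt{w_t(\mathbf u)}$ in every coordinate (Appendix~\ref{app:upper}).

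\subsection{The Trade-off of Dirichlet Posterior Means}

\begin{theorem}[Best error of \bpm at a given variation]\label{thm:dir}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item Let $\Pi$ be a temperature prior whose support contains $\tau$.
There are $c',\rho_0>0$, depending only on $\tau$ and $\Pi$, with the following property.
For $0<\rho\le\rho_0$, there is a pool on $\{\pm1\}^L$ such that, for every $s>0$, \bpm satisfies
\[
V>\rho\qquad\text{or}\qquad R\ge c'\min\{1,L/m^2\}.
\]
The same holds if $s$ is given any prior independent of the temperature.
\item Let $\Pi=\delta_\tau$ and $0<\rho\le1$.
For a value $s=\Theta(\rho^{-2})$ that depends only on $\rho$ and $\tau$, \bpm has $V\le\rho$ and $R\le C\min\{1,L/m^2\}$ on every pool.
\end{enumerate}
\end{theorem}

The pool in (a) is fixed before $s$ is chosen.
The bound therefore covers the variance-matching rule of \citet{shen} and every other choice of $s$ based on the pool and the budget.
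With known temperature and the best $s$, \bpm is rate-optimal once $n\ge L^2/\rho^2$.
For $L/\rho^2\le n\le L^2/\rho^2$, its error exceeds the optimum by a factor of order $(L/m)/\log(1+L/m)$, which reaches $\sqrt L/\log L$.
For smaller $n$, its worst-case error stays above a constant.
Appendices~\ref{app:dirlower} and~\ref{app:dirupper} give the proofs.

\subsection{A Prior That Closes the Exponential Gap}

\begin{theorem}[Multinomial prior]\label{thm:mult}
On every pool and for every $K\ge1$, the multinomial rule satisfies
\[
V\le\frac{5\sqrt n}{\tau K},\qquad
R\le C\Bigl(\frac{K\log L}{n}+\frac1K+\psi(\sqrt n)\Bigr).
\]
For $0<\rho\le1$, the choice $K=\lceil5\sqrt n/(\tau\rho)\rceil$ gives $V\le\rho$ and $R\le C\min\{1,\log L/m\}$.
\end{theorem}

By Theorem~\ref{thm:opt}, this is optimal up to a constant whenever $L\ge m^2$.
That is the range in which a stable \bpm has constant worst-case error.
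Appendix~\ref{app:mult} gives the proof.

\section{Analysis}\label{sec:analysis}

\paragraph{One concentration parameter faces two conflicting demands.}
Suppose that two rewards agree on all but about $\rho^{-2}$ of the observed comparisons.
Those few comparisons make the split between the two weights unstable unless $s$ is at least of order $\rho^{-2}$.
However, moving half of the total weight onto that pair costs order $Ls$ in log prior probability.
The likelihood can pay this cost only when $n$ is at least of order $L/\rho^2$.
Under the multinomial prior, any persona can be approximated at a cost of at most $K\log L$.

\paragraph{Prior variance does not determine the trade-off.}
Fix small $\rho$ and $\varepsilon$.
With $O(\log^2L)$ comparisons, a multinomial prior meets both targets on every pool.
For large $L$, the Dirichlet prior with the same mean and covariance misses one of them on some pool.

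\paragraph{Posterior spread can certify stability.}
For $s>1$ and known temperature, we prove that $\Var(\widehat w_t)\le C\,\E\Var(w_t\mid\D)$ for every pool, persona and budget (Equation~\ref{eq:certificate}).
This connects the two diagnostics that \citet{shen} report separately.
Their fitted values of $s$ are below one and are not covered by this inequality.

\paragraph{The improvement does not require the exact temperature.}
If $\tau$ is only known to lie in a fixed interval, Theorem~\ref{thm:opt}(b) extends with error measured on $\ws/\tau$.
On the paired pools that separate \bpm from the optimum, it extends with error measured on $\ws$ itself (Appendix~\ref{app:temp}).

\paragraph{Scope.}
The rates are worst-case and the constants are not optimized, so we make no numerical prediction for libraries of $16$ to $29$ experts.
Variation concerns coefficients, and different coefficients can produce similar models.
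Our upper bounds control predicted preference margins.
Turning them into guarantees on generated outputs requires a link such as the one in Section~\ref{sec:method}.
Theorem~\ref{thm:dir} does not cover asymmetric or tree-structured priors fitted to the pool.

\section{Conclusion}
In the Bradley--Terry model with known fixed temperature, a small coefficient variation $\rho$ leaves a worst-case error of order $\min\{1,\log(1+L/m)/m\}$, where $m=\rho\sqrt n$.
A well-tuned \bpm attains this rate when feedback is abundant, but it can need exponentially more comparisons than necessary to reach a fixed accuracy.
The exponential gap disappears if the posterior mean is kept and the Dirichlet prior is replaced by a multinomial one.

\appendix
\section{Proofs and Derivations}

\subsection{Standard Tools}\label{app:tools}
Besides the inequalities of Hoeffding and Pinsker, we use three standard results.
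\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \emph{Efron--Stein}~\citep{blm}. If $f$ is a bounded function of independent variables and $f_i$ does not depend on the $i$th variable, then $\Var f\le\sum_i\E(f-f_i)^2$.
\item \emph{Brascamp--Lieb}~\citep{bl}. Under a density $e^{-W}$ on an open convex set, with $\nabla^2W\succ0$, smooth $f$ satisfy $\Var f\le\E[\nabla f^\top(\nabla^2W)^{-1}\nabla f]$.
\item \emph{Gibbs principle}. The law $\pi\propto\nu e^{-H}$ minimizes $\KL(\pi\|\nu)+\E_\pi H$, and the minimum is $-\log\E_\nu e^{-H}$.
\end{itemize}
Since $|\dd_i^\top\w|\le1$ on the simplex, direct differentiation gives
\begin{equation}\label{eq:curv}
e^{-1/\tau}\,\nabla\ell_i\nabla\ell_i^\top\preceq\nabla^2\ell_i\preceq\dd_i\dd_i^\top/(4\tau^2).
\end{equation}
Let $\overline\ee$ be the average of $M$ independent basis vectors drawn with probabilities $\w$.
Then $\E\overline\ee=\w$ and $\Var(\dd_i^\top\overline\ee)\le1/M$, so
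\begin{equation}\label{eq:maurey}
\E_{\overline\ee}\,\ell_i(\overline\ee)\le\ell_i(\w)+1/(8\tau^2M).
\end{equation}
This is Maurey's sampling argument~\citep{pisier}.

For $\mathbf A\succ0$, its \emph{tangent inverse} is $\mathbf G=\mathbf T(\mathbf T^\top\mathbf A\mathbf T)^{-1}\mathbf T^\top$, where the columns of $\mathbf T$ form a basis of $\one^\perp$.
The matrix $\mathbf A^{1/2}\mathbf G\mathbf A^{1/2}$ is an orthogonal projection, so
\begin{equation}\label{eq:tangent}
\mathbf G\mathbf A\mathbf G=\mathbf G\preceq\mathbf A^{-1}.
\end{equation}
Finally, $\psi(x)\le L/x^2$, and $\lambda^{-2}\psi(x)\le\psi(\lambda x)\le\psi(x)$ for $\lambda\ge1$.

\subsection{From Likelihood to Error}\label{app:fit}
All three upper bounds use the following version of the standard guarantee for approximate risk minimization on a simplex~\citep[cf.][]{lecue}.

\begin{proposition}[Good fit implies small error]\label{prop:fit}
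Let either $\omega_i=1/2$ for all $i$, or $\omega_i=u_i^2$ with $\mathbf u$ uniform on $[0,1]^n$ and independent of $\D$.
Put $\Lambda(\w)=\sum_i\omega_i(\ell_i(\w)-\ell_i(\ws))$.
If a random $\wh\in\simplex$ always satisfies $\Lambda(\wh)\le\Gamma$ for a number $\Gamma\ge0$, then
$\E\|\wh-\ws\|_P^2\le C(\Gamma/n+\psi(\sqrt n))$.
\end{proposition}

\begin{proof}
\emph{A fixed vector.}
Let $A(x)=\log(1+e^x)$, and let $x,x^\star$ be the log-odds under $\w,\ws$ for comparison $i$.
Averaging over the label gives
\[
\log\E_{z_i}e^{-\omega_i(\ell_i(\w)-\ell_i(\ws))}
=A(\omega_ix+(1-\omega_i)x^\star)-\omega_iA(x)-(1-\omega_i)A(x^\star).
\]
By strong convexity of $A$ on $[-1/\tau,1/\tau]$, this is at most $-c\,\omega_i(1-\omega_i)(x-x^\star)^2$.
The last quantity is bounded, and $e^{-y}\le1-cy$ on a bounded interval of nonnegative $y$.
Averaging over $(\omega_i,\dd_i)$ and multiplying over $i$ gives the first inequality in
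\begin{equation}\label{eq:mgf}
\E e^{-\Lambda(\w)}\le e^{-Q(\w)},\qquad \E\Lambda(\w)\le CQ(\w),\qquad
Q(\w):=c_0n\|\w-\ws\|_P^2,
\end{equation}
for some $c_0=c_0(\tau)>0$.
The second follows from \eqref{eq:curv} and $\E\nabla\ell_i(\ws)=0$.

\emph{Large libraries.}
Suppose $L\ge\sqrt n$, and put $M=\lceil\sqrt n\rceil$.
Let $\mathcal G$ be the set of averages of $M$ basis vectors, so $|\mathcal G|\le(e(1+L/M))^M$.
Convexity of $Q$ and \eqref{eq:maurey} give
$\sup_{\simplex}(Q-\Lambda)\le\max_{\mathcal G}(Q-\Lambda)+N/(2M)$.
By \eqref{eq:mgf}, the maximum has expectation at most $\log|\mathcal G|$.
Hence $\E Q(\wh)\le\Gamma+Cn\psi(\sqrt n)$.

\emph{Small libraries.}
Suppose $L<\sqrt n$.
Let $\nu$ have density $e^{-Q/2}/Z$ on the simplex.
The field $(\w-\ws)e^{-Q/2}$ has nonnegative outward flux and divergence $(L-1-Q)e^{-Q/2}$, so $\E_\nu Q\le L$.
By \eqref{eq:mgf}, the variable $Y=Z^{-1}\int_{\simplex}e^{Q/2-\Lambda}$ has $\E Y\le1$.
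Restrict this integral to the points $(\wh+\mathbf v)/2$ with $\mathbf v\in\simplex$.
Since $\Lambda$ is convex and $Q((\wh+\mathbf v)/2)\ge Q(\wh)/8-Q(\mathbf v)/4$,
\[
Y\ge2^{-L}e^{Q(\wh)/16-\Gamma/2}\,\E_{\mathbf v\sim\nu}e^{-\Lambda(\mathbf v)/2}.
\]
Take logarithms and expectations, and apply Jensen's inequality on both sides.
With \eqref{eq:mgf}, this gives $\E Q(\wh)\le8\Gamma+CL$.
In this case $L\le Cn\psi(\sqrt n)$, which completes the proof.
\end{proof}

\subsection{The Capped-Entropy Rule}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(b)]
By convexity, it suffices to bound the variation and error of $\w=\w(\mathbf u)$ with an independent $\mathbf u$ in each run.

\emph{Sensitivity to one weight.}
The penalty in \eqref{eq:rule} is strictly convex, and its partial derivative $-Na\log(1+a/w_t)$ tends to $-\infty$ as $w_t\to0$.
The minimizer is therefore unique and interior, and it is smooth in $\mathbf u$ by the implicit function theorem.
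At the minimizer, put
\[
\mathbf S=\sum_iu_i^2\nabla^2\ell_i,\qquad
\mathbf H=\operatorname{diag}\Bigl(\frac{s}{w_t(w_t+a)}\Bigr),
\]
and let $\mathbf G$ be the tangent inverse of $\mathbf S+\mathbf H$.
Differentiating the optimality condition gives $\partial\w/\partial u_i=-2u_i\mathbf G\nabla\ell_i$.
By \eqref{eq:curv},
\begin{equation}\label{eq:sens}
\sum_i\Bigl(\frac{\partial\sqrt{w_t}}{\partial u_i}\Bigr)^2\le e^{1/\tau}\frac{(\mathbf{GSG})_{tt}}{w_t}.
\end{equation}

\emph{A deterministic trace bound.}
Equation~\ref{eq:tangent} gives $\mathbf{GSG}\preceq\mathbf H^{-1}$ and $\mathbf{GHG}\preceq(\mathbf S+\mathbf H)^{-1}$.
Using $1/w_t=(w_t+a)H_{tt}/s$, we obtain
\[
\sum_t\frac{(\mathbf{GSG})_{tt}}{w_t}
=\frac1s\sum_tw_tH_{tt}(\mathbf{GSG})_{tt}+\frac as\tr(\mathbf{SGHG})
\le\frac1s+\frac as\tr\bigl(\mathbf S(\mathbf S+\mathbf H)^{-1}\bigr).
\]
Every positive definite matrix satisfies $(\mathbf A^{-1})_{tt}\ge1/A_{tt}$.
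Also, $S_{tt}\le N=s/a^2$.
The last trace is therefore
\[
\sum_t\Bigl(1-H_{tt}\bigl((\mathbf S+\mathbf H)^{-1}\bigr)_{tt}\Bigr)
\le\sum_t\frac{S_{tt}}{S_{tt}+H_{tt}}
\le\sum_t\min\Bigl\{1,\frac{w_t^2}{a^2}+\frac{w_t}a\Bigr\}\le\frac2a .
\]
The sum of \eqref{eq:sens} over $t$ is thus at most $3e^{1/\tau}/s=\rho^2/4$.

\emph{Variation.}
Apply Efron--Stein to $f=\sqrt{w_t}$ as a function of the independent triples $(u_i,\dd_i,z_i)$.
Setting $u_i=0$ gives a function $f_i$ that does not depend on the $i$th triple.
Cauchy--Schwarz gives $(f-f_i)^2\le u_i\int_0^1(\partial f/\partial u_i)^2\,\mathrm du_i$, so
$\E(f-f_i)^2\le\frac12\E(\partial f/\partial u_i)^2$.
It follows that $\sum_t\Var\sqrt{w_t}\le\rho^2/8$.
For an independent copy $\w'$,
\[
\E\|\w-\w'\|_1^2\le4\,\E\sum_t\bigl(\sqrt{w_t}-\sqrt{w'_t}\bigr)^2=8\sum_t\Var\sqrt{w_t}\le\rho^2 .
\]

\emph{Error.}
Convexity, the optimality condition and Jensen's inequality give
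\[
\Lambda(\w)\le\nabla\Lambda(\w)^\top(\w-\ws)
=Na\sum_t(w_t-w_t^\star)\log\Bigl(1+\frac a{w_t}\Bigr)\le Na\log(1+aL).
\]
The right side is $N\psi(1/a)$, and $1/a$ is a constant multiple of $m$.
Proposition~\ref{prop:fit} and $\psi(\sqrt n)\le\psi(m)$ give $R\le C\psi(m)$.
\end{proof}

\subsection{A Lower Bound for Every Rule}\label{app:lower}

\begin{proposition}[Stable rules have slowly varying medians]\label{prop:median}
Let the data have a positive law on a finite set that is smooth in a Euclidean parameter $\mu$, with Fisher information at most $J\mathbf I$.
Suppose that $\E_\mu\|\wh(\D)-\wh(\D')\|_1\le\rho$ for every $\mu$.
Then there is a smooth map $\widetilde\w(\mu)\in\mathbb R^L$ with
\[
\|\widetilde\w(\mu)-\E_\mu\wh\|_1\le\frac\rho2,\qquad
\sum_t\|\nabla\widetilde w_t(\mu)\|_2\le\frac32\rho\sqrt J .
\]
\end{proposition}

\begin{proof}
Write $p=p_{t,y}(\mu)=\Pr_\mu(\widehat w_t>y)$.
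Then $\E_\mu\widehat w_t=\int_0^1p\,\mathrm dy$, and the hypothesis says that $\sum_t\int_0^1p(1-p)\,\mathrm dy\le\rho/2$.
Define $\widetilde w_t=\int_0^1(3p^2-2p^3)\,\mathrm dy$, the expected median of three independent copies of $\widehat w_t$.
The first claim follows from $|3p^2-2p^3-p|\le p(1-p)$.
The gradient of $p$ is the covariance of an indicator with the score, so $\|\nabla p\|_2\le\sqrt J/2$.
Hence $\|\nabla\widetilde w_t\|_2\le3\sqrt J\int_0^1p(1-p)\,\mathrm dy$, which gives the second claim.
\end{proof}

We combine this with an integration by parts of the kind used in fingerprinting arguments~\citep{dwork}.

\begin{proof}[Proof of Theorem~\ref{thm:opt}(a)]
\emph{The pool.}
Fix positive integers $g,k$ with $g2^k\le L$, and fix $q\in(0,1]$.
Give each reward $t$ a label $(j_t,\mathbf v_t)\in\{1,\dots,g\}\times\{\pm1\}^k$, using every label at least once.
With probability $1-q$, the contrast is $\one$.
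Otherwise, draw $\boldsymbol\xi\in\{\pm1\}^g$ and $x\in\{1,\dots,k\}$ independently and uniformly, and set $d_t=\xi_{j_t}v_{t,x}$.

Define the linear map $M(\w)=g\sum_tw_t\ee_{j_t}\mathbf v_t^\top\in\mathbb R^{g\times k}$.
On contrasts of the second kind, $\dd^\top\w=\boldsymbol\xi^\top M(\w)\ee_x/g$.
Consequently,
\begin{equation}\label{eq:norm}
\|\mathbf h\|_P^2\ge\frac q{g^2k}\|M(\mathbf h)\|_F^2 .
\end{equation}
For $\mu\in[-1,1]^{g\times k}$, let the persona $\w^\mu$ put mass $g^{-1}\prod_x\frac{1+v_x\mu_{jx}}2$ on one fixed reward with label $(j,\mathbf v)$, for each label.
Then $M(\w^\mu)=\mu$, and the Fisher information for $\mu$ is at most $J\mathbf I$ with $J=nq/(4\tau^2g^2k)$.

\emph{Accuracy forces correlation.}
Suppose that $V\le\rho$ and $R\le q/(12g)$, and draw $\mu$ uniformly.
We have $\E\|\mu\|_F^2=gk/3$, and \eqref{eq:norm} gives $\E\|M(\wh)-\mu\|_F^2\le gk/12$.
By Cauchy--Schwarz, $\E\langle\mu,M(\wh)\rangle\ge gk/6$.
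Since $|\langle\mu,M(\mathbf h)\rangle|\le gk\|\mathbf h\|_1$ and $\rho\le1/6$, the map of Proposition~\ref{prop:median} satisfies
\[
\E\langle\mu,M(\widetilde\w(\mu))\rangle\ge gk/12 .
\]

\emph{Stability limits correlation.}
For $y$ uniform on $[-1,1]$, integration by parts gives $2\E[yf(y)]=\E[(1-y^2)f'(y)]$.
Apply this to each entry of $\mu$.
Each matrix $\ee_{j_t}\mathbf v_t^\top$ has Frobenius norm $\sqrt k$, so
\[
2\,\E\langle\mu,M(\widetilde\w)\rangle\le g\sqrt k\,\E\sum_t\|\nabla\widetilde w_t\|_2\le\frac{3m\sqrt q}{4\tau}.
\]
The two displays imply $gk\le9m\sqrt q/(2\tau)$.
With $B=5m/\tau$, we conclude that
\begin{equation}\label{eq:key}
gk\ge B\sqrt q\ \text{ and }\ V\le\rho\quad\Longrightarrow\quad R>\frac q{12g}.
\end{equation}

\emph{Choice of parameters.}
If $\lceil B\rceil>L/2$, take $k=1$, $g=\lfloor L/2\rfloor<B$ and $q=(g/B)^2$.
Then $q/g\ge L/(3B^2)\ge\psi(B)/3$.

Otherwise, take $q=1$, $k=\lfloor\log_2(L/\lceil B\rceil)\rfloor\ge1$ and $g=\lceil B/k\rceil$, so that $g2^k\le L$.
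If $B\le1$, then $q/g=1$.
If $B>1$, then $L/B<2^{k+2}$ and $\log(1+L/B)\le3k$.
This gives $q/g\ge\frac12\min\{1,k/B\}\ge\frac16\min\{1,\psi(B)\}$.

In every case $gk\ge B\sqrt q$.
Equation~\ref{eq:key} and $\psi(B)\ge c\psi(m)$ complete the proof.
\end{proof}

\subsection{A Lower Bound for Dirichlet Priors}\label{app:dirlower}

\begin{proof}[Proof of Theorem~\ref{thm:dir}(a)]
We allow any prior on $s$, including a point mass.
Let $\beta=1/\tau$, and let $b$ be the inverse temperature inside the fitted model.

\emph{Constants.}
Choose $\delta\in(0,1/8]$ with
\begin{equation}\label{eq:delta}
\sigma(\beta)-\sigma(3\beta/4)\ge2\delta,\qquad 2\sigma(\beta)-1\ge(3+\beta)\delta .
\end{equation}
The function $h(b)=\log(1+e^b)-\sigma(\beta)b$ is strictly convex and is minimized at $\beta$.
Put $\eta=\min\{h(\beta/2),h(2\beta)\}-h(\beta)>0$, and define
\[
C_1=-\log\sigma(-2\beta),\quad c_1=\frac{\beta\delta}8,\quad c_2=\frac{c_1}{768C_1},\quad
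q_0=\min\Bigl\{\frac18,\frac\eta{32C_1}\Bigr\},
\]
\[
p=\frac{\tau^2}{3600\,m^2},\qquad q=\min\{q_0,c_2Lp\},\qquad\kappa=c_1pn .
\]
If $p>q_0$ or $L<\max\{16,1/c_2\}$, then $m$ or $L$ is bounded by a constant.
In that case $\min\{1,\psi(m)\}\ge c\min\{1,L/m^2\}$, and Theorem~\ref{thm:opt}(a) applies.
We may therefore assume that $p\le q\le q_0$ and $L\ge16$.
Note that $pn=\tau^2/(3600\rho^2)$.
Below, $o(1)$ tends to zero as $\rho\to0$, uniformly in $n$, $L$ and the prior on $s$.

\emph{The paired pool.}
Draw independent uniform signs $\xi_1,\dots,\xi_{\lceil L/2\rceil}$, and set
\[
d_t=\begin{cases}
\xi_{\lceil t/2\rceil}&\text{for all $t$, with probability $q$ (type A)},\\
(-1)^{t+1}\xi_{\lceil t/2\rceil}&\text{for all $t$, with probability $p$ (type B)},\\
1&\text{for all $t$, otherwise (type C)}.
\end{cases}
\]
Rewards $2j-1$ and $2j$ disagree only on type B.
Assume for a contradiction that $V\le\rho$ and $R\le(\delta/200)^2q$.

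Write $y=w_1+w_2$ and $u=(w_1-w_2)/y$.
Given $s$, the prior of $y$ is $\operatorname{Beta}(2s,(L-2)s)$.
The variable $u$ is independent of $(y,w_3,\dots,w_L)$ and has density proportional to $(1-u^2)^{s-1}$ on $(-1,1)$.
Generate the data from the persona $\ee_1$, and then draw $(s,b,\w)$ from the posterior.
We show that $y\ge7/8$ and $u>1/12$ with probability at least $0.99$.

\emph{Typical data.}
Let $n_A,n_B,n_C$ count the three types.
Let $\widehat p_B$ and $\widehat p_C$ be the fractions of comparisons with $z_id_{i,1}=1$ within types B and C.
By Chebyshev's inequality, with probability $1-o(1)$,
\[
n_B\ge pn/2,\quad n_A+n_B\le4qn,\quad\widehat p_B\ge\sigma(\beta)-\delta,\quad
|\widehat p_C-\sigma(\beta)|\le\eta/(16\beta).
\]
Call such data typical.
For typical data, $n_C\ge n/2$.
The likelihood of types A and B is always at most one, and it is at least $e^{-4C_1qn}$ when $b\le2\beta$.

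\emph{The temperature is nearly correct.}
Type C has likelihood $e^{-n_C\widehat h(b)}$, where $\widehat h(b)=\log(1+e^b)-\widehat p_Cb$ does not involve $\w$.
For typical data, $|\widehat h-h|\le\eta/8$ on $I=[\beta/2,2\beta]$.
Fix a neighborhood $I_0\subset I$ of $\beta$ on which $h\le h(\beta)+\eta/4$.
It has positive prior probability $\pi_0$.
By convexity, every value of $\widehat h$ outside $I$ exceeds every value on $I_0$ by at least $\eta/2$.
Thus
\[
\Pr(b\notin I\mid\D)\le\pi_0^{-1}e^{4C_1qn-\eta n/4}\le\pi_0^{-1}e^{-\eta n/8}=o(1).
\]

\emph{Accuracy puts the mass on the first pair.}
Type A gives $\|\wh-\ee_1\|_P^2\ge q(1-\widehat w_1-\widehat w_2)^2$.
Hence $\E(1-y)\le\sqrt{R/q}\le\delta/200$, and Markov's inequality gives $\Pr(y<1-\delta)\le1/200$.

\emph{This requires a small concentration.}
Let $G$ and $G'$ be independent unit-scale gamma variables with shapes $2s$ and $(L-2)s$.
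Under the prior,
\[
\Pr(y\ge1/2\mid s)=\Pr(G\ge G')\le\E e^{(G-G')/2}=9^s(2/3)^{Ls}\le e^{-Ls/4},
\]
because $L\ge16$.
Given $b\le2\beta$ and typical data, the posterior of $(s,\w)$ has density at most $e^{4C_1qn}$ relative to its prior.
Since $4C_1qn\le L\kappa/192$,
\[
\Pr(s>\kappa/24,\ y\ge1/2,\ b\in I\mid\D)\le e^{4C_1qn-L\kappa/96}\le e^{-L\kappa/192}=o(1).
\]

\emph{A small concentration lets the split follow the data.}
Fix typical data and condition on $(s,b,y,w_3,\dots,w_L)$, with $s\le\kappa/24$, $b\in I$ and $y\ge1-\delta$.
Only type B involves $u$.
Its log-likelihood $f(u)$ satisfies
\[
f'(u)=by\sum_{i\text{ of type B}}\bigl[\widehat p_B-\sigma(b(yu+r_i))\bigr],
\qquad r_i=d_{i,1}\sum_{t\ge3}d_{i,t}w_t,\quad|r_i|\le\delta .
\]
For $u\le1/4$, each argument of $\sigma$ is at most $3\beta/4$.
Also, $\sigma(x+r)+\sigma(-x+r)\le1+|r|/2$ for all real $x,r$.
Using \eqref{eq:delta} and $by\,n_B\delta\ge\kappa$, we get
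\[
f'(u)\ge\kappa\quad(u\le1/4),\qquad\qquad f'(u)+f'(-u)\ge\kappa\quad(0\le u\le1).
\]
The second inequality gives $f(u)-f(-u)\ge\kappa u$.
The prior of $u$ is symmetric, so $u\le-1/12$ has conditional probability at most $e^{-\kappa/12}$.
Next, compare $[-1/12,1/12]$ with $[1/6,1/4]$.
The prior density varies by a factor of at most $e^{s+1}$ over these intervals.
The first inequality then bounds the conditional probability of $|u|\le1/12$ by $2e^{s+1-\kappa/12}$.
Both bounds are $o(1)$.

\emph{The contradiction.}
All exceptional events together have probability at most $1/200+o(1)$, which is at most $0.01$ for small $\rho_0$.
Therefore
\[
\E_{\ee_1}(\widehat w_1-\widehat w_2)=\E[yu]\ge0.99\cdot\tfrac7{96}-0.01>\tfrac1{20}.
\]
Swapping rewards $1$ and $2$ preserves the pool and the prior, so $\E_{\ee_1}\widehat w_1-\E_{\ee_2}\widehat w_1>1/20$.
Along the personas $\mu\ee_1+(1-\mu)\ee_2$, $0\le\mu\le1$, only type B is informative, and the Fisher information is at most $pn/\tau^2=1/(60\rho)^2$.
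Proposition~\ref{prop:median} now gives
\[
\E_{\ee_1}\widehat w_1-\E_{\ee_2}\widehat w_1\le\rho+\tfrac1{40},
\]
a contradiction for $\rho\le1/40$.
Hence $V\le\rho$ implies $R>(\delta/200)^2q\ge c'\min\{1,L/m^2\}$.
\end{proof}

\subsection{The Matching Upper Bound for Dirichlet Priors}\label{app:dirupper}
Posterior covariances are known to describe the sampling sensitivity of posterior means to first order~\citep{efron}.
We use an exact leave-one-out form of this relation.

\begin{proof}[Proof of Theorem~\ref{thm:dir}(b)]
\emph{Sampling variance and posterior variance.}
Let $s>1$, and let $\pi$ be the posterior.
Its potential has Hessian $\mathbf S+\mathbf H$, where now $\mathbf S=\nabla^2\ell$ and $\mathbf H=\operatorname{diag}((s-1)/w_t^2)$.
Brascamp--Lieb on the simplex and \eqref{eq:tangent} give
\begin{equation}\label{eq:bl}
\Var_\pi f\le\E_\pi\bigl[\nabla f^\top(\mathbf S+\mathbf H)^{-1}\nabla f\bigr].
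\end{equation}
Fix $t$, and put $g_i=e^{\ell_i}\in[1,1+e^{1/\tau}]$ and $\gamma_i=\Cov_\pi(w_t,g_i)$.
Deleting comparison $i$ reweights $\pi$ by $g_i$, so it changes $\widehat w_t$ by $\gamma_i/\E_\pi g_i$.
Apply \eqref{eq:bl} to $f=\sum_i\gamma_ig_i$, whose gradient is $\sum_i\gamma_ig_i\nabla\ell_i$.
Since $\sum_i\nabla\ell_i\nabla\ell_i^\top\preceq e^{1/\tau}\mathbf S$, we obtain
\[
\Var_\pi f\le C_2\|\boldsymbol\gamma\|_2^2,\qquad C_2=e^{1/\tau}(1+e^{1/\tau})^2 .
\]
But $\|\boldsymbol\gamma\|_2^2=\Cov_\pi(w_t,f)$, so Cauchy--Schwarz gives $\|\boldsymbol\gamma\|_2^2\le C_2\Var_\pi w_t$.
By Efron--Stein,
\begin{equation}\label{eq:certificate}
\Var(\widehat w_t)\le C_2\,\E\Var(w_t\mid\D).
\end{equation}

\emph{Variation.}
Take $s=2+4C_2/\rho^2$.
Equation~\ref{eq:bl} gives $\Var_\pi w_t\le\E_\pi w_t^2/(s-1)$, that is, $\Var_\pi w_t\le\widehat w_t^{\,2}/(s-2)$.
Then \eqref{eq:certificate} gives $\Var\widehat w_t\le(\rho^2/4)\E\widehat w_t^{\,2}$, and hence $\Var\widehat w_t\le(\rho^2/3)(\E\widehat w_t)^2$.
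The variation at any persona is at most $\sum_t\sqrt{2\Var\widehat w_t}\le\rho$.

\emph{Error.}
The posterior density vanishes on the boundary of the simplex.
Integrating its gradient against $\w-\ws$ by parts gives
\[
\E_\pi\bigl[\nabla\ell^\top(\w-\ws)\bigr]=L-1+(s-1)\sum_t\E_\pi\Bigl[1-\frac{w_t^\star}{w_t}\Bigr]\le Ls .
\]
By convexity, $\ell(\wh)-\ell(\ws)\le Ls$.
Proposition~\ref{prop:fit} with $\omega_i=1/2$ gives $R\le CLs/n\le CL/m^2$.
\end{proof}

\subsection{The Multinomial Prior}\label{app:mult}
We compare the posterior over the $K$ indices with a product measure, as is done for convex mean-field particle systems~\citep{nitanda}.

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Write $T=(t_1,\dots,t_K)$ and $\w_T=K^{-1}\sum_j\ee_{t_j}$.
The posterior $\pi(T)\propto e^{-\ell(\w_T)}$ is exchangeable, so each $t_j$ has marginal law $\wh$.

\emph{A deterministic center.}
Let $F=\E\ell$, and let $\w^\circ$ minimize $F(\w)+K\sum_tw_t\log w_t$ on the simplex.
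Its optimality condition shows that the product law $\nu=(\w^\circ)^{\otimes K}$ satisfies $\nu(T)\propto\exp(-\nabla F(\w^\circ)^\top\w_T)$.
Thus $\pi\propto\nu e^{-H}$, with
\[
H(T)=\ell(\w_T)-\ell(\w^\circ)-\nabla F(\w^\circ)^\top(\w_T-\w^\circ).
\]
The Gibbs principle and \eqref{eq:maurey} give $\KL(\pi\|\nu)+\E_\pi H\le\E_\nu H\le N/(2K)$.
Since $\nu$ is a product law, $\KL(\pi\|\nu)\ge K\KL(\wh\|\w^\circ)$.
Put $\boldsymbol\zeta=\nabla\ell(\w^\circ)-\nabla F(\w^\circ)$.
Convexity of $\ell$ gives $\E_\pi H\ge\boldsymbol\zeta^\top(\wh-\w^\circ)$, so
\[
K\KL(\wh\|\w^\circ)\le\frac N{2K}+\boldsymbol\zeta^\top\w^\circ-\boldsymbol\zeta^\top\wh .
\]

\emph{Variation.}
A second use of the Gibbs principle gives
\[
-\boldsymbol\zeta^\top\wh\le\frac K2\KL(\wh\|\w^\circ)+\frac K2\log\sum_tw_t^\circ e^{-2\zeta_t/K}.
\]
Each $\zeta_t$ is a sum of $n$ independent centered variables, each lying in an interval of length $2/\tau$.
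Hoeffding's lemma gives $\E e^{-2\zeta_t/K}\le e^{8N/K^2}$.
Combine the last two displays and take expectations, using $\E\boldsymbol\zeta=0$ and Jensen's inequality.
This yields $\E\KL(\wh\|\w^\circ)\le9N/K^2$.
By Pinsker's inequality and the triangle inequality, $V\le2\sqrt{18N}/K\le5\sqrt n/(\tau K)$.

\emph{Error.}
Apply the Gibbs principle with the uniform prior on $T$, and compare $\pi$ with $(\ws)^{\otimes K}$.
With \eqref{eq:maurey}, this gives
\[
\ell(\wh)\le\E_\pi\ell(\w_T)\le\ell(\ws)+\frac N{2K}+K\log L .
\]
Proposition~\ref{prop:fit} gives the bound on $R$.
The last claim follows by substituting $K$ and using $\psi(\sqrt n)\le\log(1+L)/\sqrt n$.
\end{proof}

\subsection{Unknown Temperature}\label{app:temp}

\begin{proposition}[Temperature in a known interval]
Suppose that $\tau$ lies in a known interval $[\tau_0,\tau_1]\subset(0,\infty)$, and let $0<\rho\le1/6$.
There is an estimator $(\wh,\widehat\tau)$ such that, on every pool and for every persona, $\wh$ has variation at most $\rho$ and
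\[
\E\|\wh/\widehat\tau-\ws/\tau\|_P^2\le C(\tau_0,\tau_1)\min\{1,\psi(m)\}.
\]
If $P(\dd=\one)\ge1/2$, as for the paired pool, a bound of the same form holds for $\E\|\wh-\ws\|_P^2$.
\end{proposition}

\begin{proof}
Put $r=\tau_0/\tau_1$, and replace each contrast by $(\dd,r\dd)\in[-1,1]^{2L}$.
Choose $\alpha\in[0,1]$ with $\alpha+r(1-\alpha)=\tau_0/\tau$.
The data then satisfy Assumption~\ref{ass:bt} with $2L$ rewards, temperature $\tau_0$, and persona $(\alpha\ws,(1-\alpha)\ws)$.
Run the capped-entropy rule with target variation $r\rho/2$, and call its output $(\mathbf v',\mathbf v'')$.
With $\mathbf b=\mathbf v'+r\mathbf v''$, return $\wh=\mathbf b/\|\mathbf b\|_1$ and $\widehat\tau=\tau_0/\|\mathbf b\|_1$.

Since $\|\mathbf b\|_1\ge r$, the map $(\mathbf v',\mathbf v'')\mapsto\wh$ is $(2/r)$-Lipschitz in $\ell_1$.
The squared error in the enlarged problem is $\tau_0^2\|\mathbf h\|_P^2$, where $\mathbf h=\wh/\widehat\tau-\ws/\tau$.
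Theorem~\ref{thm:opt}(b) gives the first claim.
If $P(\dd=\one)\ge1/2$, then $|1/\widehat\tau-1/\tau|=|\one^\top\mathbf h|\le\sqrt2\|\mathbf h\|_P$.
Hence $\|\wh-\ws\|_P\le\tau(1+\sqrt2)\|\mathbf h\|_P$.
\end{proof}

\end{document}
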